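# A SHORT PROOF OF THE FAST CONVERGENCE RATE FOR MULTISCALE ESTIMATION OF LARGE SPARSE VOLATILITY MATRICES

Claude

*Autonomous unpublished manuscript*

Tao, Wang, and Chen (2013) estimate a large sparse volatility matrix by thresholding a multiscale realized volatility matrix. This paper gives a short proof of their two theorems that uses no result from the volatility literature. The setting is theirs: diffusion prices, independent microstructure noise, finitely many moments, and nonsynchronized observations with gaps $O(1/n)$. We obtain the $n^{-1/4}$ moment bound for each entry and a matrix-norm risk bound for every threshold. The latter yields their matrix rate under a condition that their proof uses implicitly and that, for a sparsity factor bounded away from zero, holds whenever the rate is bounded. An example shows that this condition cannot simply be omitted.

## 1. INTRODUCTION

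Estimating the integrated volatility matrix of many assets from intraday prices involves three difficulties. The prices are noisy, the assets trade at different times, and the number of assets $p$ may exceed the sample size $n$. For one asset, the multiscale estimator of Zhang (2006) attains the optimal rate $n^{-1/4}$. For large sparse matrices, Wang and Zou (2010) thresholded a two-scale estimator, whose entries converge at rate $n^{-1/6}$. Tao, Wang, and Chen (2013), hereafter TWC, thresholded a multiscale estimator and raised the exponent to $1/4$, still with nonsynchronized data and only finitely many moments.

The proof in TWC is built on the two-scale theory. It introduces an estimator of the noise variance, splits the error at each scale into twelve terms, and imports Theorem 1 and Propositions 1–3 of Wang and Zou (2010) to bound them. A second argument, with several exceptional events, handles the thresholding. Among related results, Tao, Wang, and Zhou (2013) derive exponential tail bounds, but for synchronized data with bounded coefficients and sub-Gaussian noise. Bibinger and Mykland (2016) prove limit theorems in fixed dimension. Kim, Wang, and Zou (2016) extend the large-matrix theory to other estimators and sampling schemes; we have not examined their proofs.

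We prove both theorems of TWC directly from the classical martingale moment inequalities. Three observations shorten the argument.

First, every lag used by the estimator has order $\sqrt n$. Over such a lag, the drift and the nonsynchronization together change a return by only $O(n^{-1/2})$. The triangle inequality therefore removes both at once, and no cancellation in either has to be studied.

Second, once the end correction is absorbed into the weights, the estimator is a single quadratic form. The noise contributes just two sums to it, and no noise variance has to be estimated.

Third, one inequality between real numbers bounds the thresholding error by a sparsity term plus a power of the entrywise error. Summing it and taking expectations gives the matrix result.

Several ingredients are borrowed. The weight identities, the separation of squared noise from lagged noise products, and the filtration that contains the whole price path come from Zhang (2006). Polarization is used in this context by Christensen, Kinnebrock, and Podolskij (2010) and Fan, Li, and Yu (2012). The quadratic-form view is standard (see Bibinger and Mykland, 2016), as is regarding the previous-tick error as a small perturbation (see Xia and Zheng, 2014). Splitting a dependent sum into residue classes is a classical device found in Hoeffding (1963). Our thresholding inequality is a pointwise form of the case analysis in Bickel and Levina (2008) and Cai and Zhou (2012).

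Sections 2 and 3 recall the model and the estimator. Section 4 states the theorems and compares them with the published statements. Section 5 contains the proofs.

## 2. THE MODEL SETUP

On a filtered probability space with filtration $(\mathcal F_t)$, the log prices $\mathbf X=(X_1,\dots,X_p)^T$ satisfy

$$d\mathbf X(t)=\boldsymbol\mu_t\,dt+\boldsymbol\sigma_t^T\,d\mathbf B_t,\qquad t\in[0,1].\tag{1}$$

Here $\mathbf B$ is a standard $p$-dimensional Brownian motion, and $\boldsymbol\mu_t=(\mu_i(t))$ and $\boldsymbol\sigma_t$ are progressively measurable. With $\boldsymbol\gamma(t)=(\gamma_{ij}(t))=\boldsymbol\sigma_t^T\boldsymbol\sigma_t$, the target is

$$\boldsymbol\Gamma=(\Gamma_{ij})=\int_0^1\boldsymbol\gamma(t)\,dt.$$

Asset $i$ is recorded at its own nonrandom times $t_{i1}<\dots<t_{in_i}$ in $[0,1]$, and the data are

$$Y_i(t_{i\ell})=X_i(t_{i\ell})+\varepsilon_i(t_{i\ell}).\tag{2}$$

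The noise variables are centered, mutually independent, and jointly independent of $\mathbf X$. Those of asset $i$ share one distribution, with variance $\eta_i$. We put $n=(n_1+\dots+n_p)/p$.

## 3. LARGE VOLATILITY MATRIX ESTIMATION

### 3.1. The Multiscale Estimator

Throughout, $r$ and $s$ range over the integers in $[1,n]$, and $[x]$ is the integer part of $x$. Let $\tau_{i,s}$ be the last observation time of asset $i$ not exceeding $s/n$. If there is none, take $\tau_{i,s}=t_{i1}$. Averaging the previous-tick realized covolatilities over the $K$ subgrids of spacing $K/n$ gives the matrix $\hat{\boldsymbol\Gamma}^K$ with entries

$$\hat\Gamma^K_{ij}=\frac1K\sum_{s>K}\big[Y_i(\tau_{i,s})-Y_i(\tau_{i,s-K})\big]\big[Y_j(\tau_{j,s})-Y_j(\tau_{j,s-K})\big].\tag{3}$$

Let $M\ge2$ and $N$ be integers of exact order $\sqrt n$, with $M+N<n$. The multiscale realized volatility matrix (MSRVM) estimator of TWC is

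$$\hat{\boldsymbol\Gamma}=\sum_{m=1}^Ma_m\hat{\boldsymbol\Gamma}^{K_m}+\zeta\big(\hat{\boldsymbol\Gamma}^{K_1}-\hat{\boldsymbol\Gamma}^{K_M}\big),\tag{4}$$

where

$$K_m=N+m,\quad u_m=m-\frac{M+1}2,\quad a_m=\frac{12K_mu_m}{M(M^2-1)},\quad \zeta=\frac{K_1K_M}{(n+1)(M-1)}.\tag{5}$$

**Remark 1.** When $K$ divides $n$, (3) is exactly equation (6) of TWC. For other $K$ a convention is needed. We let each subgrid run to the end of the sample, as Zhang (2006) and Tao, Wang, and Zhou (2013, Sec. 2.2) do. Giving every subgrid exactly $[n/K]$ points instead can make (4) inconsistent, as we check at the end of Section 5.

### 3.2. Thresholding under Sparsity

The sparsity condition is

$$\sum_{j=1}^p|\Gamma_{ij}|^\delta\le\Theta\,\pi(p),\quad i=1,\dots,p,\qquad \mathbb E[\Theta]\le C.\tag{6}$$

Here $0\le\delta<1$, $\Theta$ is a positive random variable, and $0^0=0$. The factor $\pi(p)$ is deterministic, typically $1$ or $\log p$. For $\varpi>0$, let $\mathcal T_\varpi(x)=x\,1(|x|\ge\varpi)$. The threshold MSRVM estimator $\mathcal T_\varpi(\hat{\boldsymbol\Gamma})$ applies this map to every entry of $\hat{\boldsymbol\Gamma}$.

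## 4. ASYMPTOTIC THEORY

For a matrix $\mathbf U$, write $\|\mathbf U\|_2$ for the spectral norm and $\|\mathbf U\|_1=\max_j\sum_i|U_{ij}|$. No eigenvalue exceeds $\|\mathbf U\|_1$ in modulus, so $\|\mathbf U\|_2\le\|\mathbf U\|_1$ when $\mathbf U$ is symmetric. The assumptions are those of TWC.

**Assumption A1.** For some $\beta\ge2$, the moments $\mathbb E|\gamma_{ii}(t)|^\beta$, $\mathbb E|\mu_i(t)|^{2\beta}$, and $\mathbb E|\varepsilon_i(t_{i\ell})|^{2\beta}$ are bounded uniformly in $i$, $t$, $\ell$, $n$, and $p$.

**Assumption A2.** For some constants $C_1$ and $C_2$, we have $n_i\le C_1n$ and $t_{i\ell}-t_{i,\ell-1}\le C_2/n$ for all $i$ and $\ell$.

In A2 we count the two end gaps by setting $t_{i0}=0$ and $t_{i,n_i+1}=1$. This follows Remark 3 of TWC, which rules out holes anywhere in the observation interval.

**THEOREM 1.** *Assume (1)–(2) and A1–A2. Then the estimator (3)–(5) obeys*

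$$\mathbb E\big|\hat\Gamma_{ij}-\Gamma_{ij}\big|^\beta\le Cn^{-\beta/4},\qquad 1\le i,j\le p,$$

*with $C$ independent of $n$ and $p$.*

**THEOREM 2.** *Assume (1)–(2), A1–A2, and (6). Then for every $\varpi>0$,*

$$\mathbb E\big\|\mathcal T_\varpi(\hat{\boldsymbol\Gamma})-\boldsymbol\Gamma\big\|_2\le\mathbb E\big\|\mathcal T_\varpi(\hat{\boldsymbol\Gamma})-\boldsymbol\Gamma\big\|_1\le C\big\{\pi(p)\varpi^{1-\delta}+p^2n^{-\beta/4}\varpi^{1-\beta}\big\},\tag{7}$$

*with $C$ independent of $n$, $p$, and $\varpi$. In particular, let $\varpi$ have exact order $n^{-1/4}p^{2/\beta}h_{n,p}$, where $h_{n,p}>0$. Then both risks are $O(\pi(p)\varpi^{1-\delta})$, provided that*

$$\varpi^\delta=O\big(\pi(p)\,h_{n,p}^\beta\big).\tag{8}$$

**Remark 2.** TWC let $h_{n,p}\to\infty$ arbitrarily slowly. For $\pi(p)$ bounded away from zero, (8) is then automatic whenever the rate $\pi(p)\varpi^{1-\delta}$ is bounded. This covers every case in which their theorem asserts consistency. In these cases $h_{n,p}=1$ is also allowed. The bound $n_i\le C_1n$ is never used.

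**Remark 3.** Condition (8) is not displayed in TWC, but their proof uses it. That proof arrives at $C\pi(p)\varpi^{1-\delta}+Ch_{n,p}^{-\beta}\varpi$, which is the right-hand side of (7), and then absorbs the second term into the first. This last step is precisely (8). Without any such condition, the asserted $\ell_1$ bound can fail when the rate diverges. An example is given at the end of Section 5.

## 5. PROOFS

Constants $C$ may vary from line to line. They depend only on $\beta$, the constants in the assumptions, and the bounds on $M/\sqrt n$ and $N/\sqrt n$. We write $O_q(a)$ for a random variable whose $L^q$ norm is at most $Ca$.

We use two classical inequalities, valid for $q\ge2$. For martingale differences $\xi_s$, Burkholder's inequality (Hall and Heyde, 1980, Thm. 2.10) gives

$$\Big\|\sum_s\xi_s\Big\|_{L^q}^2\le C_q\Big\|\sum_s\xi_s^2\Big\|_{L^{q/2}}.$$

For a continuous local martingale $Z$ with quadratic variation $V$, the Burkholder–Davis–Gundy inequality (Revuz and Yor, 1999, Ch. IV, Sec. 4) gives

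$$\|Z(b)-Z(a)\|_{L^q}^2\le C_q\|V(b)-V(a)\|_{L^{q/2}}.$$

**LEMMA 1.** *Let $\xi_s\in L^\beta$ be adapted to a filtration $(\mathcal G_s)$, and suppose $\mathbb E(\xi_s\mid\mathcal G_{s-k})=0$ for all $s$ and some integer $k\ge1$. Then*

$$\Big\|\sum_s\xi_s\Big\|_{L^\beta}^2\le C_\beta\,k\sum_s\|\xi_s\|_{L^\beta}^2.$$

**Proof.** For $k=1$, apply Burkholder's inequality and then the triangle inequality in $L^{\beta/2}$. For general $k$, apply this to each residue class of $s$ modulo $k$, and add the $k$ norms using the Cauchy–Schwarz inequality. ■

**Proof of Theorem 1.**

*Step 1: Reduction to one quadratic form.* Put $L=M+N$, and let $w_K$ be the coefficient of $K\hat{\boldsymbol\Gamma}^K$ in (4). Thus $w_K=0$ unless $N<K\le L$, and

$$w_{K_m}=\frac{12u_m}{M(M^2-1)}+\frac{\zeta}{K_m}\big[1(m=1)-1(m=M)\big].$$

We have $\sum u_m=0$, $\sum K_mu_m=M(M^2-1)/12$, and $\zeta(1/K_1-1/K_M)=1/(n+1)$. Since $M$ and $N$ have exact order $\sqrt n$,

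$$|w_K|\le\frac Cn,\qquad\sum_KKw_K=1,\qquad\sum_Kw_K=\frac1{n+1}.\tag{9}$$

Fix $i$ and $j$, possibly equal, and a sign. Define

$$x_s=X_i(\tau_{i,s})\pm X_j(\tau_{j,s}),\qquad e_s=\varepsilon_i(\tau_{i,s})\pm\varepsilon_j(\tau_{j,s}),\qquad Q(y)=\sum_{r<s}w_{s-r}(y_s-y_r)^2.$$

Let $Z$ be the martingale part of $X_i\pm X_j$. Its quadratic variation is $V(t)=\int_0^t(\gamma_{ii}\pm2\gamma_{ij}+\gamma_{jj})(u)\,du$. The values of $Q(x+e)-V(1)$ for the two signs differ by $4(\hat\Gamma_{ij}-\Gamma_{ij})$. It therefore suffices to prove

$$Q(x)-V(1)=O_\beta(n^{-1/4})\qquad\text{and}\qquad Q(x+e)-Q(x)=O_\beta(n^{-1/4}).\tag{10}$$

*Step 2: The price.* Consider a time interval of length $\Delta\le1$. By A1, Minkowski's inequality, and $2|\gamma_{ij}|\le\gamma_{ii}+\gamma_{jj}$, the increment of $V$ is $O_\beta(\Delta)$ and the drift integrals are $O_{2\beta}(\Delta)$. By the Burkholder–Davis–Gundy inequality, the increments of $Z$, $X_i$, and $X_j$ are $O_{2\beta}(\Delta^{1/2})$.

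Write $z_s=Z(s/n)$ and $v_s=V(s/n)$. By A2, $|\tau_{i,s}-s/n|\le C_2/n$, so moving an observation time to $s/n$ changes a price by $O_{2\beta}(n^{-1/2})$. The drift over at most $L$ grid steps is also $O_{2\beta}(n^{-1/2})$. Hence, for $|s-r|\le L$,

$$x_s-x_r=z_s-z_r+O_{2\beta}(n^{-1/2}),\qquad z_s-z_r=O_{2\beta}(n^{-1/4}).\tag{11}$$

Fix $K\le L$. Squaring (11) and using the Cauchy–Schwarz inequality gives

$$(x_s-x_{s-K})^2=(v_s-v_{s-K})+\xi_s+O_\beta(n^{-3/4}),$$

where $\xi_s=(z_s-z_{s-K})^2-(v_s-v_{s-K})$. We sum the three terms over $s>K$.

- In each residue class modulo $K$, the first term telescopes to $V(1)$ minus the increments of $V$ over two end intervals of length at most $K/n$. Its sum is thus $KV(1)+O_\beta(K^2/n)=KV(1)+O_\beta(1)$.
- Since $Z$ is a square-integrable martingale, $\mathbb E(\xi_s\mid\mathcal F_{(s-K)/n})=0$. Also $\xi_s=O_\beta(n^{-1/2})$. Lemma 1 with $k=K$ gives $\sum\xi_s=O_\beta(K^{1/2})=O_\beta(n^{1/4})$.
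- The remainders sum to $O_\beta(n^{1/4})$ by the triangle inequality.

Consequently,

$$\sum_{s>K}(x_s-x_{s-K})^2=KV(1)+O_\beta(n^{1/4}).$$

Multiply by $w_K$ and sum over $K$. Since $\sum Kw_K=1$ and $\sum|w_K|\le Cn^{-1/2}$, the first bound in (10) follows.

*Step 3: The noise.* Expanding the squares gives

$$Q(x+e)-Q(x)=\sum_sd_se_s^2+2\sum_se_sF_s,\tag{12}$$

where

$$d_s=\sum_{r\ne s}w_{|s-r|},\qquad F_s=\sum_{r\ne s}w_{|s-r|}(x_s-x_r)-\sum_{r<s}w_{s-r}e_r.$$

Let $k=[2C_2]+1$, and let $\mathcal G_s$ be generated by the whole path of $\mathbf X$ and by $e_r$, $r\le s$. Grid points at least $k$ steps apart use different observations, so $e_s$ is independent of $\mathcal G_{s-k}$. Moreover, $e_s$ is centered, $e_s=O_{2\beta}(1)$, and $\eta=\mathbb Ee_s^2$ does not depend on $s$. We may assume $N\ge k$. Otherwise $n$ is bounded, and (12) is $O_\beta(1)$ by the Cauchy–Schwarz inequality.

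Consider the first sum in (12). By (9),

$$\sum_sd_s=2\sum_K([n]-K)w_K=2\Big(\frac{[n]}{n+1}-1\Big)=O(n^{-1}).$$

Also $d_s=2/(n+1)$ for $L<s\le n-L$, while $|d_s|\le Cn^{-1/2}$ for the at most $2L$ other indices. Thus $\sum d_s^2\le Cn^{-1/2}$, and Lemma 1 yields

$$\sum_sd_se_s^2=\eta\sum_sd_s+\sum_sd_s(e_s^2-\eta)=O_\beta(n^{-1/4}).$$

For the second sum in (12), we first bound $F_s$. Its price part has at most $2L$ nonzero terms, each $O_\beta(n^{-5/4})$ by (9) and (11). Its noise part has $L^\beta$ norm at most $C(\sum w_K^2)^{1/2}\le Cn^{-3/4}$ by Lemma 1. So $F_s=O_\beta(n^{-3/4})$.

Because $w_K=0$ for $K\le N$, the variable $F_s$ is $\mathcal G_{s-k}$-measurable and hence independent of $e_s$. Therefore $\mathbb E(e_sF_s\mid\mathcal G_{s-k})=0$ and $e_sF_s=O_\beta(n^{-3/4})$. Lemma 1 gives

$$\sum_se_sF_s=O_\beta(n^{1/2}n^{-3/4})=O_\beta(n^{-1/4}).$$

This proves the second bound in (10). ■

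**Proof of Theorem 2.** For all real $x$ and $g$,

$$|\mathcal T_\varpi(x)-g|\le2|g|^\delta\varpi^{1-\delta}+3(2/\varpi)^{\beta-1}|x-g|^\beta.\tag{13}$$

To see this, put $b=|x-g|$ and note that the left side never exceeds $\varpi+b$. If $b>\varpi/2$, it is at most $3b\le3b(2b/\varpi)^{\beta-1}$.

If $b\le\varpi/2$, the left side is at most $2\varpi$. It is also at most $|g|$: either $\mathcal T_\varpi(x)=0$, or $|x|\ge\varpi$ and then $b\le\varpi/2\le|g|$. Since $\min(|g|,2\varpi)\le2|g|^\delta\varpi^{1-\delta}$, (13) holds in this case too.

Apply (13) to each entry and sum within columns. By (6) and the symmetry of $\boldsymbol\Gamma$,

$$\big\|\mathcal T_\varpi(\hat{\boldsymbol\Gamma})-\boldsymbol\Gamma\big\|_1\le2\Theta\pi(p)\varpi^{1-\delta}+3(2/\varpi)^{\beta-1}\sum_{i,j}\big|\hat\Gamma_{ij}-\Gamma_{ij}\big|^\beta.$$

Taking expectations and using Theorem 1 proves the second inequality in (7). The first holds because the error matrix is symmetric. For the stated threshold, the last term in (7) has order $\varpi h_{n,p}^{-\beta}$, which is $O(\pi(p)\varpi^{1-\delta})$ under (8). ■

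Both theorems are now proved. The two examples below serve only to justify Remarks 1 and 3. Both use $t_{i\ell}=\ell/n$ and $M=N$.

**Example for Remark 1.** Let $\mathbf X=0$ and $\eta_i>0$, and give each subgrid $[n/K]$ points. Then $\mathbb E\hat\Gamma_{ii}^K=2\eta_i([n/K]-1)$. With $\{\cdot\}$ denoting the fractional part, (9) gives

$$\mathbb E\hat\Gamma_{ii}=-2\eta_i\sum_ma_m\{n/K_m\}+O(n^{-1/2}).$$

Fix $N$ and average over $N^2\le n<2N^2$. The $a_m$ do not depend on $n$, and each fractional part averages to $1/2+O(1/N)$. Since $\sum a_m=1$ and $\sum|a_m|\le C$, the average bias is $-\eta_i+O(1/N)$. So the bias stays away from zero along a subsequence of $n$. Each $\hat\Gamma_{ii}^K$ has bounded variance: it is $1/K$ times a sum of at most $n$ squared noise differences, each dependent on a bounded number of the others. Hence $\hat\Gamma_{ii}$ is bounded in $L^2$, and it cannot converge in probability to $\Gamma_{ii}=0$.

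**Example for Remark 3.** Take $\boldsymbol\sigma_t=0$, no noise, $N=[\sqrt n]$, and $\mathcal F_0$-measurable drifts $\mu_i(t)=\theta_i$. Then $\boldsymbol\Gamma=0$, so (6) holds with $\pi(p)=1$ and $\delta=3/4$. Since $\sum K^2w_K=3N+O(1)$,

$$\hat\Gamma_{ij}=c_n\theta_i\theta_j,\qquad c_n=n^{-2}\sum_K(n-K)K^2w_K\sim3n^{-1/2}.$$

Let $\beta=2$, $p=n^4$, $h_{n,p}=h=\log\log n$, $\varpi=n^{-1/4}ph$, and $\rho=c_n^2p^{1/2}\varpi^{-2}$. With probability $1-\rho$, set all $\theta_i=0$. Otherwise choose an index $J$ uniformly, and set $\theta_J=(p/\rho)^{1/4}$ and $\theta_i=\rho^{-1/4}$ for $i\ne J$. Then $\mathbb E\theta_i^4\le2$, so A1 holds.

On the event of probability $\rho$, every entry in column $J$ of $\hat{\boldsymbol\Gamma}$ is at least $\varpi$ and survives thresholding. The $\ell_1$ risk is therefore at least $\rho p\varpi\sim9n^{5/4}/h$. This is not of order $\pi(p)\varpi^{1-\delta}=n^{15/16}h^{1/4}$.
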